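\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title{Mean Field Games on Networks with Common Noise:\\ Steep Congestion Closes the Unbalanced Vertices}
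\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon mean field games on a network with general Kirchhoff conditions, a nondecreasing local coupling $F(m)$, and a bounded initial density that charges every edge. The agents are moved by a nondegenerate individual noise and by a common noise, with coefficients constant on each edge. Each vertex has an explicit imbalance $\delta\ge0$ and a critical exponent, which is finite if and only if $\delta>0$. For uniformly convex control costs with quadratic growth, the equilibria with truncated coupling converge when the truncation is removed. In the limit, no agent reaches the vertex if $F$ grows like a power above the critical exponent, while a positive fraction does if the power is below it. When the common noise is scaled down to zero, the critical exponent of an unbalanced vertex is equivalent to $1/\delta$. For bounded controls and $F(m)=m^k$, a similar threshold separates existence from nonexistence of equilibria with finite cost.
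\end{abstract}

\section{Introduction and main results}

This work starts from the finite horizon mean field games (MFGs) on networks of Achdou, Dao, Ley and Tchou \cite{ADLT2}. MFGs, see Lasry and Lions \cite{LL}, describe Nash equilibria among a continuum of small agents. On a network, an agent follows a controlled diffusion along the edges and picks a new edge at random whenever it meets a vertex \cite{FW,FS}. Existence and uniqueness are obtained in \cite{ADLT2} for Lipschitz Hamiltonians and monotone couplings with at most linear growth. The density of the agents is then $H^1$ on every edge, and its one-sided values at a vertex stand in fixed ratios. We refer to \cite{CM,ADLT1,BC} for stationary problems and to \cite{AMMT} for first order ones. None of these models contains a common noise.

On the torus or in $\R^d$, an additive common noise is removed from the Fokker-Planck equation by a random translation, so it cannot by itself compress the population. See \cite{CDL,CDLL} for the general theory and \cite{D} for bounded coefficients depending on the density. On a network, the noise pushes the crowd against vertices that do not move. For a single controlled agent on an interval, the verification theorem of Bayraktar and Qiu \cite{BQ} requires the common noise to vanish at the endpoints. Uncontrolled stochastic flows on graphs are constructed in \cite{HR}. The results closest to ours concern uncontrolled particles on a half-line. The singular behavior of heat along a rough moving wall is studied in \cite{BCS,BN}, and Mallein and Mi{\l}o\'s \cite{MM} prove that conditioning on a Brownian wall changes the persistence exponent. We know of no earlier result on what such singularities do to an equilibrium.

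We show that a common noise can disconnect the network. What matters at a vertex is an explicit number $\delta$, which measures the net flux that the noise sends into it. If $\delta>0$, an agent who touches the vertex must afterwards stay near it during a thin set of times. This set is determined by the common noise, hence shared by all such agents, and no control with finite energy can prevent the resulting concentration. With a steep enough congestion cost, the population therefore gives up the vertex altogether, whatever reward lies behind it. We prove that this happens above a critical exponent, that the exponent is finite exactly when $\delta>0$, and that it is equivalent to $1/\delta$ for small noise. The precise statements, which involve truncating the coupling when the controls are unbounded, are in Section~\ref{sec:main}.

The rest of Section 1 describes the model and the results. Section~\ref{sec:FP} deals with the Fokker-Planck equation of uncontrolled agents. Section~\ref{sec:times} contains the main argument, the construction of the thin sets of times, and bounds the critical exponents from above. Section~\ref{sec:upper} bounds them from below. The theorems are proved in Section~\ref{sec:proofs}, and three classical tools are stated in the Appendix.

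\subsection{Networks and function spaces}

The network $\Gamma$ is connected, with finitely many vertices $\cV=\{\nu_i,\ i\in I\}$ and edges $\Gamma_\alpha$, $\alpha\in\cA$. Each edge joins two distinct vertices and is identified with $[0,\ell_\alpha]$. Multiple edges are allowed. Let $\cA_i$ index the edges adjacent to $\nu_i$. We set $n_{i\alpha}=1$ if $\nu_i$ is the endpoint $\ell_\alpha$ of $\Gamma_\alpha$, and $n_{i\alpha}=-1$ if it is the endpoint $0$. We write $\partial$ for the derivative along the edges, $\partial_\alpha\phi(\nu_i)=n_{i\alpha}\partial\phi|_{\Gamma_\alpha}(\nu_i)$, and $\varrho(x)=\dist(x,\cV)$.

The data are individual diffusivities $\kappa_\alpha>0$, common noise coefficients $\sigma_\alpha\in\R^d$, and weights $p_{i\alpha}>0$ with $\sum_{\alpha\in\cA_i}p_{i\alpha}=1$. Put
\[
\mu_\alpha=\kappa_\alpha+\tfrac12|\sigma_\alpha|^2,\qquad \gamma_{i\alpha}=p_{i\alpha}/\mu_\alpha .
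\]
We regard $\kappa,\sigma,\mu$ as piecewise constant functions on $\Gamma$. The spaces $H^s(\Gamma)$ and $C^2(\Gamma)$ consist of the continuous functions with that regularity on each closed edge. Let
\[
V=H^1(\Gamma),\qquad D=\Big\{\phi\in H^2(\Gamma):\ \sum_{\alpha\in\cA_i}p_{i\alpha}\partial_\alpha\phi(\nu_i)=0\ \text{ for all }i\in I\Big\}.
\]
We borrow two weights from \cite{ADLT2}: $\varphi$ and $\psi$ are affine on each edge, with $\varphi|_{\Gamma_\alpha}(\nu_i)=\gamma_{i\alpha}$ and $\psi|_{\Gamma_\alpha}(\nu_i)=p_{i\alpha}$. The densities in \cite{ADLT2} belong to $L^2(0,T;W)$, where $W=\varphi V$.

\subsection{Diffusions on $\Gamma$ with a common noise}

Let $X$ be the Feller diffusion of \cite{FW} with initial density $m_0$. Its generator is $\mu\partial^2$, defined on those $\phi\in D$ for which $\mu\partial^2\phi$ is continuous on $\Gamma$. It spends no time at the vertices and satisfies the It\^o formula of \cite{FS} with a real Brownian motion $w^0$. Take a $d$-dimensional Brownian motion $w^1$ independent of $X$, and orthogonal matrices $O_\alpha$ of size $d+1$ with first column $(\sqrt{2\kappa_\alpha},\sigma_\alpha)/\sqrt{2\mu_\alpha}$. Then $(\beta,B)=\int O(X)\,d(w^0,w^1)$ is a Brownian motion in $\R\times\R^d$, and
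\begin{equation}\label{eq:ito}
d\phi(X_t,t)=(\partial_t\phi+\mu\partial^2\phi)\,dt+\partial\phi\,\big(\sqrt{2\kappa}\,d\beta_t+\sigma\cdot dB_t\big)
\end{equation}
for $\phi\in C^{2,1}(\Gamma\times[0,T])$ with $\phi(\cdot,t)\in D$. We call $\beta$ the individual noise and $B$ the common noise. The probability space is $(\Omega,\PP)$, and $(\cG_t)$, $(\cF_t)$ are the augmented filtrations of $(X,\beta,B)$ and of $B$. We denote by $\tau_i$ the hitting time of $\nu_i$, and set $\LL^q=L^q(\Omega\times\Gamma\times(0,T))$.

\subsection{The mean field game}

Controls are introduced by a change of measure, as in \cite{CL}.

\begin{defn}
A \emph{strategy} is a probability $Q=Z_T\PP$ on $\cG_T$, where $Z$ is a nonnegative martingale such that
\[
Z_0=1,\qquad dZ_t=Z_t\,\frac{a_t}{\sqrt{2\kappa(X_t)}}\,d\beta_t,\qquad \E^Q\int_0^Ta_t^2\,dt<\infty
\]
for a $(\cG_t)$-progressive process $a$, called the control. The last expectation is the energy of $Q$. We say that $Q$ \emph{visits} $\nu_i$ if $Q(\tau_i<T)>0$.
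\end{defn}

Let $\beta^Q=\beta-\int a(2\kappa)^{-1/2}dt$. By Girsanov's theorem, $(\beta^Q,B)$ is a $(\cG_t)$-Brownian motion under $Q$, and inside the edges
\[
dX_t=a_t\,dt+\sqrt{2\kappa}\,d\beta^Q_t+\sigma\cdot dB_t .
\]
In particular $Q=\PP$ on $\cF_T$, and
\begin{equation}\label{eq:ent}
\Ent(Q):=\E[Z_T\log Z_T]=\E^Q\int_0^T\frac{a_t^2}{4\kappa(X_t)}\,dt .
\end{equation}

\begin{rem}\label{rem:sing}
Singular feedbacks with finite energy are allowed. Suppose that $a$ is bounded before each of the increasing stopping times $\varsigma_n$, and let $Q^n$ have the control $a\one_{[0,\varsigma_n)}$. If the energies of the $Q^n$ are bounded, their densities form a uniformly integrable martingale in $n$, by \eqref{eq:ent}. If also $Q^n(\varsigma_n<T)\to0$, the limit is a strategy with control $a$.
\end{rem}

The distribution $m^Q_t$ of a population using $Q$ is the conditional law of $X_t$ given $\cF_T$ under $Q$. It is also the conditional law given $\cF_t$. By Proposition~\ref{prop:FP} and since $Q\ll\PP$, it has a density $m^Q\in\LL^1$, and
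\begin{equation}\label{eq:dual}
\E^Q\int_0^Tf(X_t,t)\,dt=\E\int_0^T\!\!\int_\Gamma f\,m^Q\,dx\,dt
\end{equation}
for every nonnegative $\cF_T$-measurable random field $f$. The map $Z_T\mapsto m^Q$ is affine, and continuous from $L^1(\Omega)$ to $\LL^1$.

An agent who uses $Q$ in a population with density $m$ pays
\[
J(Q,m)=\cC(Q)+\E\int_0^T\!\!\int_\Gamma F(m)\,m^Q\,dx\,dt,\qquad
\cC(Q)=\E^Q\Big[\int_0^TL(X_t,a_t)\,dt+v_T(X_T)\Big].
\]
As in \cite{LL}, the game has the potential
\[
\cJ(Q)=\cC(Q)+\E\int_0^T\!\!\int_\Gamma G(m^Q)\,dx\,dt,\qquad G(m)=\int_0^mF(s)\,ds .
\]

\subsection{Assumptions and main results}\label{sec:main}

\subsubsection{Imbalance and critical exponent of a vertex}

\begin{defn}
The \emph{imbalance} of $\nu_i$ and the relative size of the common noise at $\nu_i$ are
\[
\delta_i=\frac{\big|\sum_{\alpha\in\cA_i}n_{i\alpha}\gamma_{i\alpha}\sigma_\alpha\big|}{\sqrt\pi\,\sum_{\alpha\in\cA_i}\gamma_{i\alpha}\sqrt{\mu_\alpha}},
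\qquad
\eps_i=\max_{\alpha\in\cA_i}\frac{|\sigma_\alpha|}{\sqrt{2\mu_\alpha}} .
\]
They satisfy $\delta_i\le\eps_i<1$. The vertex is \emph{balanced} if $\delta_i=0$. Its \emph{critical exponent} is
\[
k_i=\sup\{k>0:\ \text{some strategy $Q$ with $m^Q\in\LL^{k+1}$ visits }\nu_i\}.
\]
\end{defn}

The exponent $k_i$ does not depend on the costs $L$, $F$, $v_T$. A dead end has $\delta_i=|\sigma_\alpha|/\sqrt{\pi\mu_\alpha}$. If the edges carry independent common noises, that is, if the $\sigma_\alpha$ are nonzero and orthogonal, then no vertex is balanced.

\subsubsection{Running assumptions (H)}

\begin{itemize}
\item[] (Coefficients) The constants $\kappa_\alpha>0$, $\sigma_\alpha$ and $p_{i\alpha}>0$ are as above.
\item[] (Coupling) $F:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing.
\item[] (Initial and terminal data) $m_0$ is a bounded probability density with positive mass on every edge, and $v_T$ is bounded and measurable.
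\end{itemize}
The Lagrangian will satisfy one of the following conditions.
\begin{itemize}
\item[(Q)] $L$ is continuous on each $\Gamma_\alpha\times\R$. For some $c_0,C_0>0$, the function $a\mapsto L(x,a)-c_0a^2$ is convex and $L(x,a)\le C_0(1+a^2)$.
\item[(B)] There are nonempty compact intervals $A_\alpha$ such that $L$ is continuous on $\Gamma_\alpha\times A_\alpha$ and strictly convex in $a$ there, and $L=+\infty$ elsewhere.
\end{itemize}
Condition (B) is the control problem of \cite{ADLT2} and gives Lipschitz Hamiltonians. Condition (Q) includes $L=a^2/2$.

\subsubsection{Definition of equilibria and main results}

\begin{defn}
An \emph{equilibrium} is a strategy $Q$ such that $J(Q,m^Q)<\infty$ and $J(Q,m^Q)\le J(Q',m^Q)$ for every strategy $Q'$.
\end{defn}

\begin{thm}\label{thm:main}
Assume (H) and (Q), and let $\nu_i$ be a vertex.
\begin{itemize}
\item[(i)] (Equilibria) For every $n\ge1$, the game with coupling $F_n(m)=F(\min(m,n))$ has a unique equilibrium $Q_n$. The $Q_n$ converge in total variation to the unique minimizer $Q_\infty$ of $\cJ$. Any equilibrium for $F$ itself equals $Q_\infty$.
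\item[(ii)] (Closed vertex) If $\liminf_{m\to\infty}F(m)/m^k>0$ for some $k>k_i$, then
\[
\lim_{n\to\infty}Q_n(\tau_i<T)=Q_\infty(\tau_i<T)=0 .
\]
\item[(iii)] (Open vertex) If $F(m)\le C(1+m^k)$ with $0<k<k_i$ or $k=1$, then $Q_\infty(\tau_i<T)>0$.
\item[(iv)] (Critical exponent) If $\delta_i=0$, then $k_i=\infty$. If $\delta_i>0$, then $1\le k_i\le\delta_i^{-2}$.
\item[(v)] (Small common noise) We have $k_i\delta_i\to1$ whenever $\eps_i^4/\delta_i^3\to0$. This is the case if $\nu_i$ is unbalanced and $\sigma$ is multiplied by a factor tending to $0$, with $\mu$ and $p$ fixed.
\item[(vi)] (Dominant common noise) If $n_{i\alpha}\sigma_\alpha/\sqrt{\mu_\alpha}$ does not depend on $\alpha\in\cA_i$, for instance at a dead end, then $k_i\to1$ as $\eps_i\to1$.
\end{itemize}
\end{thm}

Thus a coupling with linear growth never closes a vertex, whereas every power $k>1$ closes some vertex for a suitable noise. For steeper couplings, the model without common noise is unstable.

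\begin{cor}\label{cor:grid}
Assume (H) and (Q), and let $F$ grow faster than every power, e.g.\ $F(m)=e^m$. If $\sigma=0$, then $Q_\infty$ visits every vertex. If no vertex is balanced, then under $Q_\infty$ almost every agent stays in its initial edge during $[0,T]$, however small $\sigma$ is and whatever the terminal cost.
\end{cor}

Agents with bounded controls cannot avoid the vertices, and the same mechanism destroys the equilibrium.

\begin{thm}\label{thm:bdd}
Assume (H), (B) and $F(m)=m^k$ with $k>0$. There is $k_*\in[1,\min_ik_i]$, independent of the costs and of the intervals $A_\alpha$, with the following properties.
\begin{itemize}
\item[(i)] (Threshold) There is a unique equilibrium if $k<k_*$, and none if $k>k_*$.
\item[(ii)] (Value of the threshold) We have $k_*=\infty$ if and only if all vertices are balanced. Otherwise $k_*\max_i\delta_i\to1$ when $\sigma$ is multiplied by a factor tending to $0$, with $\mu$ and $p$ fixed.
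\item[(iii)] (Loss of regularity) If some vertex is unbalanced and $Q$ has a bounded control, then $m^Q\notin L^2(0,T;W)$ with positive probability.
\end{itemize}
\end{thm}

\begin{rem}
The critical cases $k=k_i$ and $k=k_*$ are left open. Under (Q) with $F(m)=m^k$, Lemma~\ref{lem:var} shows that $Q_\infty$ is optimal against all deviations whose density lies in $\LL^{k+1}$. We do not claim optimality against the other deviations, which is why Theorem~\ref{thm:main} is stated through the equilibria $Q_n$.
\end{rem}

\section{Preliminary: the Fokker-Planck equation with common noise}\label{sec:FP}

Conditioning \eqref{eq:ito} on the common noise shows that the measures $m_t=m^\PP_t$ satisfy
\begin{equation}\label{eq:FP}
d\langle m_t,\phi\rangle=\langle m_t,\partial_t\phi+\mu\partial^2\phi\rangle\,dt+\langle m_t,\sigma\partial\phi\rangle\cdot dB_t
\end{equation}
for the same test functions. If $m=\varphi u\in W$ and $\phi\in V$, then
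\begin{equation}\label{eq:ibp}
\int_\Gamma m\,\sigma\partial\phi=-\int_\Gamma\sigma\,\partial m\,\phi+\sum_{i\in I}u(\nu_i)\phi(\nu_i)\sum_{\alpha\in\cA_i}n_{i\alpha}\gamma_{i\alpha}\sigma_\alpha .
\end{equation}
So the noise creates a Dirac mass at each unbalanced vertex, and the energy method in $L^2$ fails. It works with one derivative less, thanks to the weight $\psi$ used in \cite[Section 4.2]{ADLT2} for the differentiated Hamilton-Jacobi equation.

\begin{prop}\label{prop:FP}
Let $m_0$ be a bounded probability density. Then $m^\PP\in\LL^2$. If all vertices are balanced, then $m^\PP\in\LL^q$ for every $q<\infty$. The bounds depend on $m_0$ only through $\|m_0\|_\infty$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:FP}]
\emph{Step 1: well-posedness in $\LL^2$.} Equip $V$ with the squared norm $\int_\Gamma(\phi^2+\psi|\partial\phi|^2)$. The associated self-adjoint operator $\mathcal S=1-\partial(\psi\,\partial\,\cdot)$ on $L^2(\Gamma)$ has domain $D$, by the choice of $\psi$, and is an isometry from $V$ onto $V'$. We use the Gelfand triple $L^2(\Gamma)\subset V'\subset D'$, in which $g\in D'$ and $m\in L^2(\Gamma)$ are paired by $g(\mathcal S^{-1}m)$.

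If $u=\mathcal S^{-1}m$, then $\psi\,\partial^2u=-m+u-\partial\psi\,\partial u$. The functional $S_jm:\phi\mapsto\int m\,\sigma^j\partial\phi$ satisfies $\|S_jm\|^2_{V'}\le\int(\sigma^j)^2m^2/\psi$. Hence
\begin{equation}\label{eq:coer}
2\int_\Gamma m\,\mu\,\partial^2u+\sum_{j=1}^d\|S_jm\|_{V'}^2\le-2\int_\Gamma\frac{\kappa\,m^2}{\psi}+C\|m\|_{L^2}\|m\|_{V'} .
\end{equation}
By Lemma~\ref{lem:KR}, equation \eqref{eq:FP}, tested against all $\phi\in D$, has a unique predictable solution $m\in\LL^2$ starting from $m_0$.

\emph{Step 2: $m=m^\PP$.} For $f\in C^1([0,T];C(\Gamma))$, the Feller semigroup gives a classical solution of $-\partial_tv-\mu\partial^2v=f$, $v(T)=0$, with the Kirchhoff conditions. By \cite[Theorem 2.5]{ADLT2}, $\|v(0)\|_V\le C\|f\|_{L^2(\Gamma\times(0,T))}$. Since $\E\int_0^Tf(X_t,t)dt=\langle m_0,v(0)\rangle$, the laws of the $X_t$ have a density in $L^2(\Gamma\times(0,T))$.

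For $h\in L^\infty(0,T;\R^d)$, let $\xi_t=\exp(\mathrm i\int_0^th\cdot dB+\frac12\int_0^t|h|^2)$, a bounded martingale. Both $\E[\xi_tm_t]$ and $\E[\xi_tm^\PP_t]$ belong to $L^2(\Gamma\times(0,T))$, start from $m_0$, and solve
\[
\frac d{dt}\langle\overline m,\phi\rangle=\langle\overline m,\mu\partial^2\phi+\mathrm i\,h\cdot\sigma\,\partial\phi\rangle
\]
for $\phi\in D\cap C^2(\Gamma)$, hence for $\phi\in D$ by density. The energy estimate in $V'$ given by \eqref{eq:coer} shows that they coincide. The variables $\xi_t$ are total in $L^2(\cF_t)$, so $m=m^\PP$.

\emph{Step 3: balanced vertices.} In the triple $V\subset L^2(\varphi\,dx)\subset V'$, consider
\[
d\int_\Gamma\varphi u\,\phi=-\Big(\int_\Gamma\mu\,\partial(\varphi u)\,\partial\phi\Big)dt-\Big(\int_\Gamma\sigma\,\partial(\varphi u)\,\phi\Big)\cdot dB_t,\qquad\phi\in V,
\]
with $u(0)=m_0/\varphi$. The principal part in the coercivity condition is $-2\int\kappa\varphi|\partial u|^2$, so Lemma~\ref{lem:KR} provides a solution. The vertex terms in \eqref{eq:ibp} vanish, and $\int\varphi u\,\mu\partial^2\phi=-\int\mu\,\partial(\varphi u)\partial\phi$ for $\phi\in D$. Therefore $\varphi u$ solves \eqref{eq:FP} and equals $m^\PP$.

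Let $q\ge2$ and define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=\min(|u|,n)^{q-2}$. Then $u^2\Phi''(u)\le q(q-1)\Phi(u)$. It\^o's formula gives
\[
\frac d{dt}\E\int_\Gamma\varphi\,\Phi(u)\le\E\int_\Gamma\Phi''(u)\big(-\kappa\varphi|\partial u|^2+C|u||\partial u|+Cu^2\big)\le C_q\,\E\int_\Gamma\varphi\,\Phi(u).
\]
We conclude by Gronwall's lemma, letting $n\to\infty$.
\end{proof}

\section{The times spent near an unbalanced vertex}\label{sec:times}

\subsection{Local coordinates}

Fix a vertex $\nu_i$ and write $\delta=\delta_i$, $\eps=\eps_i$, $\theta=\sqrt{1-\eps^2}$. On an adjacent edge $\Gamma_\alpha$, let $y$ be the distance to $\nu_i$ divided by $\sqrt{2\mu_\alpha}$. A prime denotes $d/dy$, and $U_r=\{y\le r\}$ for small $r$. Set
\[
\lambda_\alpha=\frac{\gamma_{i\alpha}\sqrt{\mu_\alpha}}{\sum_{\alpha'\in\cA_i}\gamma_{i\alpha'}\sqrt{\mu_{\alpha'}}},\qquad
\rho_\alpha=-\frac{n_{i\alpha}\sigma_\alpha}{\sqrt{2\mu_\alpha}},\qquad
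\bar\rho=\sum_{\alpha\in\cA_i}\lambda_\alpha\rho_\alpha .
\]
Then $\mu\partial^2\phi=\frac12\phi''$ and $\sigma\partial\phi=\rho\,\phi'$, the Kirchhoff condition reads $\sum\lambda_\alpha\phi_\alpha'(0)=0$, and
\[
\delta=\sqrt{2/\pi}\,|\bar\rho|,\qquad\eps=\max_\alpha|\rho_\alpha| .
\]
Near $\nu_i$, the process $X$ is thus Walsh's Brownian motion with weights $\lambda_\alpha$. Let $g_t(y)=(2\pi t)^{-1/2}e^{-y^2/2t}$. On the infinite star, this process has the following properties, see \cite{BPY,FS}.
\begin{itemize}
\item $R_t=y(X_t)=R_0+w_t+\ell_t$ is a reflected Brownian motion, with driving Brownian motion $w$ and local time $\ell$.
\item $X$ is reversible with respect to the measure $\lambda$ equal to $\lambda_\alpha dy$ on each ray. If it starts at the vertex, $X_t$ has density $2g_t(y)\le t^{-1/2}$ with respect to $\lambda$.
\item If $f=c_\alpha y$ on each ray, then $df(X)=c(X)\,dw+(\sum\lambda_\alpha c_\alpha)\,d\ell$.
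\end{itemize}
By the construction of $B$, conditionally on $X$ the process $B-\int\rho(X)\,dw$ is centered Gaussian, with independent increments and covariance $\int(\mathrm{Id}-\rho\otimes\rho)(X)\,dt$. We use this to define $B$ on the star as well.

\subsection{A criterion for concentration}

\begin{defn}
A pair $(s,s')$ of positive numbers is \emph{admissible} if there are $\cF_T$-measurable random sets $\Theta_r\subset[0,T]$ such that, as $r\to0$, $\E|\Theta_r|=O(r^s)$ and
\begin{equation}\label{eq:adm}
\PP\Big(\tau_i<T,\ \big|\{t\in\Theta_r:\ X_t\in U_r\}\big|<r^{1+s'}\Big)\longrightarrow0 .
\end{equation}
\end{defn}

\begin{lem}\label{lem:crit}
Let $(s,s')$ be admissible. If $s>s'$, then $k_i\le(1+s')/(s-s')$. If $s>2s'$ and $Q$ visits $\nu_i$, then $m^Q\notin L^2(0,T;L^\infty(\Gamma))$ with positive probability.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Let $Q$ visit $\nu_i$. Since $Q\ll\PP$, \eqref{eq:adm} also holds under $Q$. If $\Omega'\in\cF_T$ and $Q(\Omega'\cap\{\tau_i<T\})>0$, then \eqref{eq:dual} gives a constant $c>0$ such that, for small $r$,
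\[
c\,r^{1+s'}\le\E\Big[\one_{\Omega'}\int_{\Theta_r}\int_{U_r}m^Q\,dx\,dt\Big].
\]
If $m^Q\in\LL^{k+1}$, take $\Omega'=\Omega$. By H\"older's inequality, the right-hand side is $O(r^{(1+s)k/(k+1)})$. This forces $k(s-s')\le1+s'$.

If $m^Q\in L^2(0,T;L^\infty(\Gamma))$ almost surely, choose $\Omega'$ on which this norm is bounded. The right-hand side is then at most $Cr\,\E|\Theta_r|^{1/2}=O(r^{1+s/2})$, so $s\le2s'$.
\end{proof}

\subsection{The common noise seen from the vertex}\label{sec:palm}

In the rest of this section $\delta>0$, and $e=-\bar\rho/|\bar\rho|$. Given an integer $K\ge2$, put
\[
h=r^{2/K},\qquad \Lambda=\log(h/r^2)=2(1-1/K)\log(1/r).
\]
Our sets $\Theta_r\subset[h,T]$ will be defined by a condition on the increments of $e\cdot B$ over $[t-h,t]$, the same condition for every $t$. To prove \eqref{eq:adm}, it is then enough to show that on the star, with $X$ started at the vertex,
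\begin{equation}\label{eq:star}
\PP\Big(\big|\{t\in\Theta_r\cap[h,t_0]:\ R_t\le r\}\big|<r^{1+s'}\Big)\longrightarrow0\qquad\text{for each }t_0\in(0,T).
\end{equation}
Indeed, we apply the strong Markov property at $\tau_i$. The probability that $T-t_0\le\tau_i<T$, or that $X$ leaves a fixed neighborhood of $\nu_i$ within time $t_0$ after $\tau_i$, tends to $0$ with $t_0$.

We now work on the star. The measure $\ell^r(dt)=r^{-1}\one_{\{R_t\le r\}}dt$ on $[h,t_0]$ satisfies
\begin{equation}\label{eq:occ}
\ell^r([h,t_0])\to2\ell_{t_0}>0\ \text{ a.s.},\qquad
\E\iint\one_{\{|t-t'|<u\}}\,\ell^r(dt)\,\ell^r(dt')\le C\sqrt u .
\end{equation}
The second property follows from $\PP(R_t\le r,\,R_{t'}\le r)\le r^2t^{-1/2}(t'-t)^{-1/2}$ for $t<t'$.

Let $\PP_\lambda$ be the law of the process started from $\lambda$, and define the probability
\[
\widehat\PP_r=r^{-1}\,\PP_\lambda\big(\,\cdot\,\cap\{R_h\le r\}\big).
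\]
Let $N$ be an event depending on $X$ and on the increments of the noises during $[0,h]$, and let $N_t$ be its translate to $[t-h,t]$. The law of $X_{t-h}$ is at most $(t-h)^{-1/2}\lambda$, so the Markov property gives
\begin{equation}\label{eq:palm}
\E\int\one_{N_t}\,\ell^r(dt)\le2\sqrt{t_0}\ \widehat\PP_r(N).
\end{equation}

By reversibility, under $\widehat\PP_r$ the process $\widehat X_u=X_{h-u}$ is a Walsh Brownian motion with $\widehat R_0\le r$. A hat will mark the processes built from $\widehat X$. Let $M=\int e\cdot\rho(X)\,dw$, and let $f=(e\cdot\rho_\alpha)\,y$ on each ray. Since $e\cdot\bar\rho=-|\bar\rho|$,
\[
M_t=f(X_t)-f(X_0)+|\bar\rho|\,\ell_t .
\]
The local time is an occupation density, so $\ell_h-\ell_{h-u}=\widehat\ell_u$. Writing the previous identity for both $X$ and $\widehat X$, we obtain
\begin{equation}\label{eq:rev}
M_h-M_{h-u}=-\widehat M_u+2|\bar\rho|\,\widehat\ell_u .
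\end{equation}
In words, looking backwards from a time when the agent is near the vertex, the common noise has a drift proportional to the imbalance. At a dead end, the right-hand side of \eqref{eq:rev} is a multiple of Pitman's transform \cite{Pi}.

\subsection{Construction of admissible pairs}

The drift in \eqref{eq:rev} is of order $\sqrt u$ at time $u$, so it can be detected by averaging over many scales. To get the sharp constant, we also select times at which this average is exceptionally large. These are thick points in the sense of Gaussian multiplicative chaos \cite{Ka}, and we count them with Kistler's multiscale second moment method \cite{Ki}.

\begin{prop}\label{prop:thick}
If $\delta>0$, $0<\eta<1$ and $0<s<(\delta+\theta\eta)^2$, then $(s,\eta^2)$ is admissible.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:thick}]
Choose $c\in(0,\delta)$ and $K$ such that $(c+\theta\eta)^2(1-1/K)\ge s$. Let $h_j=h^j$, so that $h_K=r^2$. For a continuous path $b$, define by integration by parts
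\[
I_j(b,t)=\int_{t-h_j}^{t-h_{j+1}}\frac{db_u}{\sqrt{t-u}}\quad(1\le j\le K-1),\qquad I(b,t)=\sum_{j=1}^{K-1}I_j(b,t).
\]
If $b$ is a Brownian motion, the $I_j(b,t)$ are independent centered Gaussian variables with variance $\Delta=\log(1/h)$, and $(K-1)\Delta=\Lambda$. Set
\[
\Theta_r=\{t\in[h,T]:\ I(e\cdot B,t)\ge(c+\theta\eta)\Lambda\}.
\]
Then $\E|\Theta_r|\le T\exp(-(c+\theta\eta)^2\Lambda/2)\le Tr^s$.

It remains to prove \eqref{eq:star}, which only involves the law of $(X,e\cdot B)$. We may therefore assume that
\[
e\cdot B=\theta\,b^1+b^2,\qquad b^2=M+\int\big(\eps^2-(e\cdot\rho(X))^2\big)^{1/2}\,db^3,
\]
where $b^1,b^3$ are Brownian motions and $X,b^1,b^3$ are independent.

\emph{Step 1: the typical value of $I(b^2,t)$.} We work under $\widehat\PP_r$. By \eqref{eq:rev},
\[
I(M,h)=\int_{r^2}^hu^{-1/2}\big(2|\bar\rho|\,d\widehat\ell_u-d\widehat M_u\big).
\]
Write $d\widehat\ell=d\widehat R-d\widehat w$ and integrate the term in $d\widehat R$ by parts. The boundary terms are bounded in $L^2$. The integrals against $\widehat M$, $\widehat w$ and $b^3$ have $L^2$ norms at most $2\sqrt\Lambda$. Hence
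\[
I(b^2,h)=|\bar\rho|\int_{r^2}^hu^{-3/2}\widehat R_u\,du+O_{L^2}(\sqrt\Lambda).
\]
The process $\widehat R$ has the law of $|\widehat R_0+b|$ for a Brownian motion $b$, and dropping $\widehat R_0\le r$ changes the integral by at most $2$. In the variable $\log u$, the process $b_u/\sqrt u$ is a stationary Ornstein-Uhlenbeck process. By the ergodic theorem, $I(b^2,h)/\Lambda$ tends in probability to $|\bar\rho|\,\E|b_1|=\delta>c$.

Let $\tilde\ell^r$ be the restriction of $\ell^r$ to $\{t:I(b^2,t)\ge c\Lambda\}$. By \eqref{eq:palm} and \eqref{eq:occ}, its total mass tends to $2\ell_{t_0}$ in probability. This measure is independent of $b^1$.

\emph{Step 2: the thick times of $b^1$.} Let $A_t$ be the event that $I_j(b^1,t)\ge\eta\Delta$ for all $1\le j\le K-1$. Its probability is $p^{K-1}$, where $p=h^{\eta^2/2+o(1)}$. Define
\[
Y_r=p^{1-K}\int\one_{A_t}\,\tilde\ell^r(dt).
\]
Given $(X,b^3)$, the mean of $Y_r$ is the total mass of $\tilde\ell^r$.

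If $t'-t\ge h_l$ with $1\le l\le K$, the $K-l$ variables $I_j(b^1,t')$, $j\ge l$, only involve increments after time $t$. So they are independent of $A_t$, and $\PP(A_t\cap A_{t'})\le p^{K-1}p^{K-l}$, with equality for $l=1$. If $|t-t'|<h_K$, we use $\PP(A_t\cap A_{t'})\le p^{K-1}$. In all cases,
\[
p^{2-2K}\,\PP(A_t\cap A_{t'})-1\le\sum_{l=1}^Kp^{-l}\,\one_{\{|t-t'|<h_l\}} .
\]
By \eqref{eq:occ}, the expected conditional variance of $Y_r$ is at most $C\sum_{l=1}^K(\sqrt h/p)^l$. This tends to $0$ because $\eta<1$. Thus $Y_r\to2\ell_{t_0}>0$ in probability.

The times counted in $Y_r$ belong to $\Theta_r$ and satisfy $R_t\le r$. Their Lebesgue measure is
\[
r\,p^{K-1}Y_r=r^{1+\eta^2(1-1/K)+o(1)}\,Y_r ,
\]
which proves \eqref{eq:star} with $s'=\eta^2$.
\end{proof}

When the common noise dominates, a nonlinear statistic does better.

\begin{prop}\label{prop:radial}
For every $s\in(0,1)$ there is $\eps(s)\in(0,1)$ with the following property. If all the $\rho_\alpha$ are equal and $\eps>\eps(s)$, then $(s,s')$ is admissible for every $s'>0$.
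\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
Let
\[
S(t)=\int_{r^2}^h\one_{\{e\cdot(B_t-B_{t-u})<0\}}\,\frac{du}u .
\]
Under $\PP$, this is the time spent below $0$, during an interval of length $\Lambda$, by the stationary Ornstein-Uhlenbeck process with generator $\mathcal L=\frac12(\partial_x^2-x\partial_x)$. For $A>0$, the Feynman-Kac formula gives $\E\exp(-AS(t))\le\exp(-E_A\Lambda)$, where $E_A$ is the lowest eigenvalue of $-\mathcal L+A\one_{\{x<0\}}$ in the Gaussian $L^2$ space. As $A\to\infty$, $E_A$ increases to the lowest Dirichlet eigenvalue on $(0,\infty)$. This eigenvalue is $1/2$, with eigenfunction $x$.

Here $M=-\eps w$. Under $\widehat\PP_r$, \eqref{eq:rev} and Skorokhod's formula $\widehat\ell_u=(-\widehat R_0-\min_{[0,u]}\widehat w)_+$ give
\[
e\cdot(B_h-B_{h-u})\ge Y_u-2r,\qquad Y_u=\eps\big(\widehat w_u-2\min_{[0,u]}\widehat w\big)+\theta\,b_u,
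\]
where $b$ is a Brownian motion independent of $\widehat w$. Let $\omega>0$ be the probability that $Y_1\le0$. It depends only on $\eps$, and it tends to $0$ as $\eps\to1$ because $\widehat w_1-2\min_{[0,1]}\widehat w>0$ almost surely.

The process $Y_u/\sqrt u$ is stationary and ergodic in $\log u$. For each $c>0$, we have $2r/\sqrt u\le c$ except on a part of $[r^2,h]$ with bounded logarithmic length. Hence $\widehat\PP_r(S(h)>2\omega\Lambda)\to0$.

Set $\Theta_r=\{t\in[h,T]:S(t)\le2\omega\Lambda\}$. By \eqref{eq:palm} and \eqref{eq:occ}, $\ell^r(\Theta_r)\to2\ell_{t_0}$ in probability, which gives \eqref{eq:star} for every $s'>0$. By Markov's inequality,
\[
\E|\Theta_r|\le T\,r^{2(E_A-2A\omega)(1-1/K)} .
\]
The exponent exceeds $s$ if we first take $A$ and $K$ large, and then $\eps$ close to $1$.
\end{proof}

\section{Upper bounds for the density}\label{sec:upper}

We now construct strategies that visit a given vertex while keeping the density in $\LL^q$. In Lemmas~\ref{lem:int} and \ref{lem:mom}, $m_0$ is any bounded probability density, and the bounds depend on it only through $\|m_0\|_\infty$.

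\subsection{Reduction to the mass near the vertices}

\begin{lem}\label{lem:int}
Let $Q$ be a strategy with $|a_t|\le C/\varrho(X_t)$, and let $q>1$. If
\begin{equation}\label{eq:mass}
\E\int_0^Tm^Q_t(\{\varrho\le r\})^q\,dt\le Cr^{q-1}\qquad\text{for all }r>0,
\end{equation}
then $m^Q\in\LL^{q_0}$ for every $q_0\in[1,q)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Write $m=m^Q$ and fix an edge $\Gamma_\alpha$. Inside it, $X_t-\sigma_\alpha\cdot B_t$ has differential $a\,dt+\sqrt{2\kappa_\alpha}\,d\beta^Q$, and $\beta^Q$ remains a Brownian motion in the filtration $\cG_t\vee\cF_T$. Apply It\^o's formula to a countable dense family of test functions, each on the event that it is supported in $\{(z,t):0<z+\sigma_\alpha\cdot B_t<\ell_\alpha\}$, and condition on $\cF_T$. We find that, almost surely, $u(z,t)=m(z+\sigma_\alpha\cdot B_t,t)$ solves
\[
\partial_tu-\kappa_\alpha\partial^2u+\partial(bu)=0,\qquad u(\cdot,0)=m_0,
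\]
in this domain, in the sense of distributions. Here $b$ is a conditional expectation of $a$, so $|b(z,t)|\le C/\varrho(z+\sigma_\alpha\cdot B_t)$.

Fix $(x,t)$ and let $r=\varrho(x)$. Let $s$ be the largest number in $(0,r/4]$ such that $|\sigma_\alpha\cdot(B_t-B_{t'})|\le r/4$ for $(t-s^2)_+\le t'\le t$. For $c<1/4$, the probability that $s<cr$ is at most $C\exp(-1/(Cc^2))$. So all moments of $r/s$ are bounded, uniformly in $(x,t)$.

We apply Lemma~\ref{lem:loc} on the rectangle of radius $s$ with top center $(x-\sigma_\alpha\cdot B_t,t)$. In the original coordinates this rectangle lies in $\{r/2\le\varrho\le2r\}$. Therefore
\[
m(x,t)\le C+C\Big(\frac rs\Big)^3\,\frac1r\cdot\frac1{r^2}\int_{(t-r^2)_+}^tm_{t'}(\{\varrho\le2r\})\,dt' .
\]
The inequalities of H\"older and Jensen, together with \eqref{eq:mass}, give $\|m(x,\cdot)\|_{L^{q_0}(\Omega\times(0,T))}\le C\varrho(x)^{-1/q}$. The last function belongs to $L^{q_0}(\Gamma)$.
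\end{proof}

\subsection{Moments at a vertex}

\begin{lem}\label{lem:mom}
There is an absolute constant $C_*$ with the following property. If
\begin{equation}\label{eq:small}
q\ge2\qquad\text{and}\qquad q\,\big(\delta_i+C_*\eps_i^2\sqrt q\big)\le1,
\end{equation}
then $\E\big[m^\PP_t(U_r)^q\big]\le Cr^{q-1}$ for all $t\le T$ and all small $r$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
We use the local coordinates at $\nu_i$. Write $m=m^\PP$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. Let $\chi=\chi(y)\in[0,1]$ be a smooth cutoff with small support, equal to $1$ near the vertex. Define
\[
N(\tau)=\sup_{t\le T,\ \tau'\ge\tau}\|\langle m_t,\chi g_{\tau'}\rangle\|_q\le\tau^{-1/2}.
\]

\emph{Step 1: a general inequality.} Let $\phi(y,u)$, possibly vector valued, be continuous on the star for $u\ge0$, with $\phi'$ bounded. Suppose that for $u>0$ it is smooth on each ray and solves $\partial_u\phi=\frac12\phi''$ with the Kirchhoff condition. Use $\chi\,\phi(\cdot,t-s)$, $s<t$, as a test function in \eqref{eq:FP}, and let $s\uparrow t$. Since $m_s$ is a probability, Lemma~\ref{lem:zakai} gives
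\begin{equation}\label{eq:gen}
\|\langle m_t,\chi\phi(\cdot,0)\rangle\|_q\le C[\phi]+\Big((q-1)\int_0^t\big\|\langle m_{t-u},\chi\,\phi'(\cdot,u)\otimes\rho\rangle\big\|_q^2\,du\Big)^{1/2}.
\end{equation}
Here $[\phi]=\sup_u\big(\|\phi(\cdot,u)\|_{L^1}+\sup_{\operatorname{supp}\chi'}(|\phi|+|\phi'|)\big)$ accounts for the initial term and for the derivatives of $\chi$.

\emph{Step 2: the integrand for $\phi=g_{\tau+u}$.} For $\tau\le1$, write
\begin{equation}\label{eq:split}
\rho\,g_\tau'=-\bar\rho\,\sqrt{\frac2{\pi\tau}}\;g_\tau+f_\tau,\qquad f_\tau=(\rho-\bar\rho)\,g'_\tau+\bar\rho\,\zeta_\tau,\qquad\zeta_\tau=g_\tau'+2g_\tau(0)\,g_\tau .
\end{equation}
The function $\zeta_\tau$ has integral zero on $(0,\infty)$. Extend it evenly to $\R$. Then
\[
f(\cdot,u)=(\rho-\bar\rho)\,g'_{\tau+u}+\bar\rho\;g_u*\zeta_\tau
\]
is as in Step 1. Indeed, the first term vanishes at the vertex and $\sum\lambda_\alpha(\rho_\alpha-\bar\rho)=0$, while the second term is even. We claim that, with absolute constants,
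\begin{equation}\label{eq:f}
|f(\cdot,u)|\le C\tau^{-1/2}g_{2(\tau+u)},\qquad|f'(\cdot,u)|\le C_*\,\eps\,(\tau+u)^{-1}g_{2(\tau+u)} .
\end{equation}
Recall that $|g_t'|\le Ct^{-1/2}g_{2t}$ and $|g''_t|\le Ct^{-1}g_{2t}$. These bounds handle every term except $(g_u*\zeta_\tau)'$. If $u\le\tau$, write this term as $g_u*\zeta_\tau'$ and use $|\zeta_\tau'|\le C\tau^{-1}g_{2\tau}$. If $u\ge\tau$, write it as the convolution of $g_u''$ with the odd primitive of $\zeta_\tau$. For $y\ge0$ this primitive equals $g_\tau(y)-2g_\tau(0)\int_y^\infty g_\tau$, which lies between $0$ and $g_\tau(y)$. This proves \eqref{eq:f}.

By \eqref{eq:gen} and \eqref{eq:f}, $\|\langle m_t,\chi f_\tau\rangle\|_q\le\tau^{-1/2}\big(C+C_*\eps^2\sqrt q\,N(\tau)\big)$. Setting $\tilde\delta=\delta+C_*\eps^2\sqrt q$, we deduce from \eqref{eq:split} that
\begin{equation}\label{eq:integrand}
\|\langle m_t,\chi\rho\,g'_\tau\rangle\|_q\le\tau^{-1/2}\big(C+\tilde\delta\,N(\tau)\big),\qquad\tau\le1 .
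\end{equation}
For $\tau\ge1$, the left-hand side is bounded by a constant.

\emph{Step 3: conclusion.} Apply \eqref{eq:gen} to $g_{\tau'+u}$ for $\tau'\ge\tau$, and use \eqref{eq:integrand}:
\[
N(\tau)\le C+\Big((q-1)\int_\tau^1\big(C+\tilde\delta N(u)\big)^2\,\frac{du}u\Big)^{1/2}.
\]
By \eqref{eq:small}, $(q-1)\tilde\delta^2<1/q$. Young's inequality therefore gives
\[
N(\tau)^2\le C+\frac1q\int_\tau^1\big(C+N(u)^2\big)\frac{du}u ,
\]
and Gronwall's lemma yields $N(\tau)^2\le C\tau^{-1/q}$. Finally $m_t(U_r)\le Cr\langle m_t,\chi g_{r^2}\rangle$, so $\E[m_t(U_r)^q]\le Cr^qN(r^2)^q\le Cr^{q-1}$.
\end{proof}

\subsection{Construction of strategies}

We shall use the following \emph{confined diffusion}. On an interval $(z_0,z_0+l)$, let $\omega(z)=\sin(\pi(z-z_0)/l)$. Given $N\ge4$ and a diffusivity $\mathsf d\ge0$, consider the generator $\mathcal L=\mathsf d\,\partial^2+b\,\partial$ with $b=N\mathsf d\,\partial\omega/\omega$. A computation gives
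\[
\mathcal L\,\omega^{2-N}=\mathsf d\,(N-2)\frac{\pi^2}{l^2}\,\omega^{2-N}\,(2-\omega^{-2})\le\mathsf d\,(C-\omega^{2-N}).
\]
So the diffusion $Y$ never reaches the endpoints. If it starts in a fixed compact subset of the interval, then
\begin{equation}\label{eq:lyap}
\sup_{t\ge0}\E\big[\omega(Y_t)^{2-N}+b(Y_t)^2\big]\le C .
\end{equation}
Moreover, $\omega^Ndz$ is invariant. Hence an initial density supported in that compact set remains bounded by a constant times its initial supremum. The controls below are built from such drifts and define strategies by Remark~\ref{rem:sing}.

\begin{lem}\label{lem:cloud}
Under (H), there is a strategy $Q^0$ that visits no vertex and whose density is bounded, at all times, by a deterministic constant. Moreover $\varrho(X_{T/2})\ge2d_0$ holds $Q^0$-almost surely, for some $d_0>0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cloud}]
We split the population into groups that the common noise translates without compressing them. On $\Gamma_\alpha$, orient the coordinate $x$ from the endpoint nearest to the agent's initial position. Group $j\ge0$ consists of the agents starting in $[s,2s)$, where $s=2^{-j}\ell_\alpha/4$. Put $s(t)=(s^2+ct)^{1/2}$, with $c>0$ so small that $3s(T)\le7\ell_\alpha/8$ for all groups.

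Let $b^0$ be the confining drift on $(-\frac14,\frac14)$ with diffusivity $|\sigma_\alpha|^2/2$, and $b^1$ the one on $(\frac12,\frac52)$ with diffusivity $\kappa_\alpha$. We steer the agent so that $x_t=s(t)(Y^0_t+Y^1_t)$, where $Y^0_0=0$ and
\[
dY^0=\frac{b^0(Y^0)}{s(t)^2}\,dt+\frac{\sigma_\alpha\cdot dB}{s(t)},\qquad
dY^1=\frac{b^1(Y^1)}{s(t)^2}\,dt+\frac{\sqrt{2\kappa_\alpha}\,d\beta^Q}{s(t)} .
\]
These are confined diffusions after a deterministic change of time. The control is
\[
a_t=s(t)^{-1}\Big(b^0(Y^0_t)+b^1(Y^1_t)+\frac c2\,(Y^0_t+Y^1_t)\Big).
\]
By \eqref{eq:lyap}, the energy per agent is at most $C\int_0^Ts(t)^{-2}dt\le C(1+j)$. The group has mass at most $C2^{-j}$, so the total energy is finite.

Within a group, $Y^0$ is a function of $B$, while $Y^1$ is independent of $B$. The contribution of the group to the density is thus at most $Cs/s(t)$, and it is supported in $s(t)/4<x<3s(t)$. It is therefore at most $C(s/x)\one_{\{s<4x\}}$, and the sum over $j$ is bounded. The same description of the support gives the last assertion.
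\end{proof}

\begin{prop}\label{prop:lower}
Assume (H) and let $q\ge2$. Then $k_i\ge q-1$ in each of the following cases: $q=2$; $\delta_i=0$; \eqref{eq:small} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mathcal O$ be the union of the edges adjacent to $\nu_i$, with a closed segment of length $d_0$ removed at the far end of each. Let $\varsigma$ be the first time $t\ge T/2$ at which $X_t\notin\mathcal O$. The strategy $Q$ follows $Q^0$ until $T/2$ and uses no control between $T/2$ and $\varsigma$. After $\varsigma$, it uses the confining drift of the current edge, with diffusivity $\mu_\alpha$ and $N=q+2$. Its energy is finite by \eqref{eq:lyap}, since $\varrho(X_\varsigma)\ge d_0$. It visits $\nu_i$, because $m_0$ charges the adjacent edges and agents do not change edge before $T/2$.

We show that $m^Q\in\LL^{q_0}$ for all $q_0<q$. Only $[T/2,T]$ has to be considered. Condition on $\cF_{T/2}$ and take $T/2$ as the new origin of time. The new initial density has a deterministic bound, so by Lemma~\ref{lem:int} it suffices to check \eqref{eq:mass} for small $r$.

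The agents with $\varsigma\le t$ contribute to $m^Q_t(\{\varrho\le r\})$ a mass that is at most $1$. Its expectation is at most $Cr^q$ by \eqref{eq:lyap}, and so is its $q$-th moment. The other agents in $\{\varrho\le r\}$ lie in $U_{Cr}$ and have not been controlled, so their mass is at most $m^\PP_t(U_{Cr})$. If \eqref{eq:small} holds, we apply Lemma~\ref{lem:mom}. If $q=2$, we use Proposition~\ref{prop:FP} and
\begin{equation}\label{eq:hold}
m_t(U_r)^q\le Cr^{q-1}\int_\Gamma m(x,t)^q\,dx .
\end{equation}

If $\delta_i=0$, consider the network made of two vertices joined by copies of the edges $\Gamma_\alpha$, $\alpha\in\cA_i$, with the weights $p_{i\alpha}$ at both ends. Both of its vertices are balanced. It contains a copy of $\mathcal O$, and the joint law of $B$ and of the agent killed on leaving $\mathcal O$ is the same on the two networks. We conclude by Proposition~\ref{prop:FP} on this auxiliary network and by \eqref{eq:hold}.
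\end{proof}

\section{Equilibria and closed vertices (Proof of Theorems~\ref{thm:main} and \ref{thm:bdd})}\label{sec:proofs}

In the next two lemmas we assume (H) and either (Q) or (B). In both cases $L(x,a)\ge ca^2-C$ for some $c>0$.

\begin{lem}\label{lem:lsc}
The strategies form a convex set on which $\cC$ and $\cJ$ are convex. If $Q^j$ are strategies with $\sup_j\cJ(Q^j)<\infty$ and $Z^j_T\to Z_T$ in $L^1$, then $Q=Z_T\PP$ is a strategy and $\cJ(Q)\le\liminf\cJ(Q^j)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lsc}]
The pair $(Z,Za)$ depends affinely on $Q$, and $(z,\zeta)\mapsto zf(\zeta/z)$ is convex whenever $f$ is. Applying this to $f(a)=a^2$ and to $f=L(x,\cdot)$ gives the first assertion, since $G$ is convex.

By Doob's inequality, $Z^j$ converges uniformly in probability to the martingale $Z$ with terminal value $Z_T$. For continuous martingales, this implies that the brackets of $Z^j-Z^{j'}$ tend to $0$ in probability. So $Z^ja^j$ converges in $L^2(0,T)$, in probability, to some $\zeta$, and $dZ=\zeta(2\kappa)^{-1/2}d\beta$. Since $Z$ is absorbed at $0$, we have $\zeta=0$ a.e.\ on $\{Z=0\}$, and we can write $\zeta=Za$. Along a subsequence, $a^j\to a$ a.e.\ on $\{Z>0\}$ and $m^{Q^j}\to m^Q$ a.e. Fatou's lemma, applied to $Z^j(L(X,a^j)+C)$ and to $G(m^{Q^j})$, gives the inequality. It also shows that $Q$ has finite energy.
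\end{proof}

\begin{lem}\label{lem:var}
Every equilibrium minimizes $\cJ$. Conversely, let $Q$ minimize $\cJ$ with $\cJ(Q)<\infty$, and let $Q'$ be a strategy such that $(m^Q+m^{Q'})F(m^Q+m^{Q'})\in\LL^1$. Then $J(Q,m^Q)$ is finite and does not exceed $J(Q',m^Q)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
If $Q$ is an equilibrium, then $G(m^Q)\le m^QF(m^Q)\in\LL^1$. The convexity of $G$ gives $\cJ(Q')-\cJ(Q)\ge J(Q',m^Q)-J(Q,m^Q)\ge0$.

For the converse, compare $Q$ with $(1-s)Q+sQ'$. By the convexity of $\cC$,
\[
0\le\cC(Q')-\cC(Q)+\frac1s\,\E\int_0^T\!\!\int_\Gamma\Big(G\big((1-s)m^Q+sm^{Q'}\big)-G(m^Q)\Big)dx\,dt .
\]
Let $s\to0$, using dominated convergence.
\end{proof}

\begin{proof}[Proof of (i) in Theorem~\ref{thm:main}]
Let $\cJ_n$ be the potential associated with $F_n$. Then $\cJ_n$ increases to $\cJ$, and $\inf\cJ\le\cJ(Q^0)<\infty$ by Lemma~\ref{lem:cloud}. Let $c_1=4c_0\min_\alpha\kappa_\alpha$. By (Q), \eqref{eq:ent} and the argument of Lemma~\ref{lem:lsc}, $\cC-c_1\Ent$ is convex. The midpoint convexity gap of $\Ent$ is the average of the relative entropies of $Q$ and $Q'$ with respect to $(Q+Q')/2$. Pinsker's inequality thus gives
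\begin{equation}\label{eq:unif}
\frac{\cJ_n(Q)+\cJ_n(Q')}2-\cJ_n\Big(\frac{Q+Q'}2\Big)\ge\frac{c_1}8\,\|Z_T-Z'_T\|^2_{L^1},
\end{equation}
and the same holds for $\cJ$ where it is finite. Minimizing sequences are therefore Cauchy in $L^1$. By Lemma~\ref{lem:lsc}, $\cJ_n$ and $\cJ$ have unique minimizers $Q_n$ and $Q_\infty$. Since $F_n$ is bounded, Lemma~\ref{lem:var} shows that $Q_n$ is the unique equilibrium for $F_n$. It also shows that any equilibrium for $F$ equals $Q_\infty$.

For $n<n'$, \eqref{eq:unif} yields
\[
\frac{c_1}4\,\|Z^n_T-Z^{n'}_T\|^2_{L^1}\le\cJ_n(Q_{n'})-\cJ_n(Q_n)\le\min\cJ_{n'}-\min\cJ_n .
\]
The minima increase and are bounded by $\min\cJ$. So $Q_n$ converges in total variation to some $Q$. By Lemma~\ref{lem:lsc}, $Q$ is a strategy and $\cJ_n(Q)\le\min\cJ$ for every $n$. Monotone convergence gives $Q=Q_\infty$.
\end{proof}

\begin{proof}[Proof of (ii) and (iii) in Theorem~\ref{thm:main}]
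Under the assumption of (ii), $\cJ(Q_\infty)<\infty$ implies $m^{Q_\infty}\in\LL^{k+1}$. Since $k>k_i$, $Q_\infty$ does not visit $\nu_i$. The limit follows from (i).

Under the assumption of (iii), some strategy $Q'$ with $\cJ(Q')<\infty$ visits $\nu_i$. This follows from the definition of $k_i$ if $k<k_i$, and from Proposition~\ref{prop:FP} with $Q'=\PP$ if $k=1$. Let $A=\{\tau_i<T\}$ and suppose that $Q_\infty(A)=0$. The density of $Q^s=(1-s)Q_\infty+sQ'$ then equals $sZ'_T$ on $A$. Using convexity outside $A$, we get
\[
\Ent(Q^s)\le(1-s)\Ent(Q_\infty)+s\Ent(Q')+Q'(A)\,s\log s .
\]
Since $\cJ-c_1\Ent$ is convex,
\[
\cJ(Q^s)-\cJ(Q_\infty)\le s\big(\cJ(Q')-\cJ(Q_\infty)+c_1Q'(A)\log s\big).
\]
This is negative for small $s$, a contradiction.
\end{proof}

\begin{proof}[Proof of (iv), (v) and (vi) in Theorem~\ref{thm:main}]
Proposition~\ref{prop:lower} gives $k_i\ge1$, and $k_i=\infty$ if $\delta_i=0$. If $\delta_i>0$, Proposition~\ref{prop:thick} and Lemma~\ref{lem:crit} give
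\begin{equation}\label{eq:kup}
k_i\le\frac{1+\eta^2}{\big(\delta_i+\eta\sqrt{1-\eps_i^2}\big)^2-\eta^2}
\end{equation}
for every $\eta\in[0,1]$ that makes the denominator positive. The endpoints are included by continuity. The choice $\eta=0$ proves (iv).

Suppose that $\eps_i^4/\delta_i^3\to0$. Since $\delta_i\le\eps_i<1$, we have $\eps_i\to0$ and $\eps_i^2/\delta_i\to0$. With $\eta=1$, the denominator in \eqref{eq:kup} is $2\delta_i(1+o(1))$, so $\limsup k_i\delta_i\le1$. For fixed $c\in(0,1)$, the exponent $q=c/\delta_i$ eventually satisfies \eqref{eq:small}. Proposition~\ref{prop:lower} then gives $\liminf k_i\delta_i\ge c$. This proves (v).

In case (vi), Proposition~\ref{prop:radial} and Lemma~\ref{lem:crit} give $1\le k_i\le1/s$ as soon as $\eps_i>\eps(s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
The second assertion follows from (ii) and (iv) in Theorem~\ref{thm:main}. Let $\sigma=0$. Choose $\tilde\varphi$ positive and smooth on each edge, equal to $\gamma_{i\alpha}$ near $\nu_i$. Let $P_t$ be the semigroup of $X$, and let $\phi\ge0$ be in the domain of its generator. Two integrations by parts give
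\[
\frac d{dt}\int_\Gamma\tilde\varphi\,P_t\phi=\int_\Gamma\mu\,\partial^2\tilde\varphi\;P_t\phi\le C\int_\Gamma\tilde\varphi\,P_t\phi .
\]
Since $m_0\le C\tilde\varphi$, the density $m^\PP$, which is now deterministic, is bounded. So $\cJ(\PP)<\infty$, and the proof of (iii) applies with $Q'=\PP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bdd}]
Define $k_*=\sup\{k:m^\PP\in\LL^{k+1}\}$. We have $k_*\ge1$ by Proposition~\ref{prop:FP}, and $k_*\le\min_ik_i$ because $\PP$ visits every vertex.

If $Q$ has a bounded control, then $Z_T$ and $1/Z_T$ have moments of all orders. Let $p,q>1$ and let $q'$ be the exponent conjugate to $q$. By \eqref{eq:dual} and H\"older's inequality, for $f\ge0$,
\[
\E\int_0^T\!\!\int_\Gamma f\,m^Q\le C\Big(\E\int_0^T\!\!\int_\Gamma f^p\,m^\PP\Big)^{1/p}\le C\,\|m^\PP\|_{\LL^q}^{1/p}\,\|f\|_{\LL^{pq'}} .
\]
The same holds with $\PP$ and $Q$ exchanged. Taking $p$ close to $1$, we see that $m^Q\in\LL^{k+1}$ if $k<k_*$, and $m^Q\notin\LL^{k+1}$ if $k>k_*$.

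Under (B), $\cC(Q)<\infty$ forces the control to be bounded. If $k>k_*$, then $J(Q,m^Q)=\infty$ for all $Q$, and there is no equilibrium. If $k<k_*$, Lemma~\ref{lem:var} shows that the equilibria are exactly the minimizers of $\cJ$. The densities $Z_T$ of a minimizing sequence are bounded in $L^2$. By Mazur's lemma, suitable convex combinations converge in $L^2$, and Lemma~\ref{lem:lsc} provides a minimizer. Two minimizers have positive densities, so their controls agree a.e.\ by the strict convexity of $L$. This proves (i).

The first part of (ii) follows from Proposition~\ref{prop:FP} and \eqref{eq:kup}, which does not involve the costs. Now let $\sigma$ be scaled down. The argument for (v) gives $\limsup k_*\max_i\delta_i\le1$. For $c\in(0,1)$, the exponent $q=c/\max_i\delta_i$ eventually satisfies \eqref{eq:small} at every vertex. Lemmas~\ref{lem:mom} and \ref{lem:int} then give $k_*\ge q-1$.

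For (iii), note that $Q$ is equivalent to $\PP$ and therefore visits every vertex. At an unbalanced vertex, Proposition~\ref{prop:thick} with $\eta$ small gives an admissible pair with $s>2s'$. Since $W$ is continuously embedded in $L^\infty(\Gamma)$, Lemma~\ref{lem:crit} concludes the proof.
\end{proof}

\appendix
\section{Some classical estimates}

\begin{lem}[Krylov-Rozovskii \cite{KR}, Pardoux \cite{Pa}]\label{lem:KR}
Let $E\subset H\subset E'$ be a Gelfand triple of separable Hilbert spaces. Let $A:E\to E'$ and $S_1,\dots,S_d:E\to H$ be bounded linear operators such that, for some $c>0$,
\[
2\langle Au,u\rangle+\sum_j\|S_ju\|_H^2\le-c\|u\|_E^2+C\|u\|_H^2 .
\]
For $u_0\in H$, the equation $du=Au\,dt+\sum_jS_ju\,dB^j$, $u(0)=u_0$, has a unique predictable solution in $L^2(\Omega\times(0,T);E)$. Its norm there is at most $C\|u_0\|_H$, and its paths are continuous in $H$. It\^o's formula holds for $\|u\|_H^2$. When $E=V$ and $H=L^2(\varphi\,dx)$, it also holds for $\int\varphi\,\Phi(u)$ if $\Phi\in C^2(\R)$ and $\Phi''$ is bounded.
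\end{lem}

\begin{lem}[Zakai \cite{Z}]\label{lem:zakai}
If $q\ge2$ and $\xi$ is a bounded predictable matrix-valued process, then
\[
\Big\|\int_0^t\xi\,dB\Big\|^2_{L^q(\Omega)}\le(q-1)\int_0^t\|\xi_s\|^2_{L^q(\Omega)}\,ds,
\]
where matrices carry the Hilbert-Schmidt norm.
\end{lem}

This follows from It\^o's formula for the $q$-th power of the norm and from H\"older's inequality.

\begin{lem}\label{lem:loc}
Let $u\ge0$ be an integrable distributional solution of $\partial_tu-\kappa\partial^2u+\partial(bu)=0$ near the rectangle $\mathcal R=[z-s,z+s]\times[(t-s^2)_+,t]$, where $t>0$, $\kappa>0$ is constant and $|b|\le A/s$. If $\mathcal R$ reaches time $0$, let $u$ have the bounded initial datum $m_0$. Then $u$ is continuous at positive times, and
\[
u(z,t)\le C(A,\kappa)\Big(\|m_0\|_\infty+s^{-3}\iint_{\mathcal R}u\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
By scaling, take $s=1$. Let $\chi$ be a cutoff vanishing near the lateral sides and near time $t-1$. Then $(\partial_t-\kappa\partial^2)(\chi u)=f_0+\partial f_1$, with $|f_0|+|f_1|\le Cu\,\one_{\operatorname{supp}\chi}$. In Duhamel's formula, the initial datum contributes at most $\|m_0\|_\infty$. The heat kernel and its space derivative belong to $L^{4/3}(\R\times(0,2))$. Young's inequality on four nested rectangles gives successively $u\in L^{4/3}$, $L^2$, $L^4$ and $L^\infty$, with the stated bound. The last convolution is continuous.
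\end{proof}

\end{document}
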